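\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}
\newcommand{\e}{\varepsilon}
\newcommand{\B}{\mathbf B}
\newcommand{\n}{\mathbf n}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
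\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title[Uniform null-controllability in logarithmic time]{Uniform null-controllability in logarithmic time for planar tangential transport--diffusion equations with a hyperbolic boundary cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{35B25, 35K05, 93B05, 93B07, 93C20}
\keywords{Uniform controllability; vanishing viscosity; minimal time; Carleman estimates; limit cycle}

\begin{document}

\begin{abstract}
We study the null-controllability cost of a transport--diffusion equation with viscosity $\e$ in a smooth, bounded, simply connected planar domain, with Neumann or Dirichlet conditions and a control supported away from the boundary. The velocity is smooth, independent of time, tangent to the boundary and nonzero there. The boundary is then a periodic orbit that misses the control region, and the cost blows up in every fixed time. Et-tahri, B\'arcena-Petisco, Boutaayamou and Maniar left the asymptotic behavior of this cost open. Suppose that the boundary repels backward trajectories exponentially and that every interior backward trajectory meets the control region. We prove that the cost stays bounded in time $\gamma\log(1/\e)$ for every $\gamma>\gamma_*$, where $\gamma_*$ is given explicitly by the velocity and its first derivatives on the boundary. The logarithmic order is optimal. If the shear on the boundary does not change sign, the constant is optimal too: for $\gamma<\gamma_*$ the cost exceeds every power of $1/\e$.
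\end{abstract}
\maketitle

\section{Introduction and main results}

Transport--diffusion equations describe a quantity that is carried by a flow and diffuses slowly. In a container with impermeable walls the flow is tangent to the boundary, so particles near the wall take arbitrarily long to reach a control placed inside. We ask how much time the control needs if its cost is to be independent of the diffusivity.

Let $\Omega\subset\R^2$ have boundary $\Gamma$ and outward unit normal $\n$, and put $\omega_T=\omega\times(0,T)$. Throughout the paper we assume:
\begin{enumerate}[label=(H\arabic*)]
\item $\Omega$ is a smooth, bounded, simply connected domain and $\omega\subset\subset\Omega$ is open and nonempty;
\item $\B\in C^\infty(\Ob;\R^2)$ is independent of time, and $\B\cdot\n=0$, $\B\ne0$ on $\Gamma$.
\end{enumerate}
The control system is
\begin{equation}\label{sys}
\partial_ty-\e\Delta y+\B\cdot\nabla y=u\mathbf 1_\omega\quad\text{in }\Omega\times(0,T),\qquad y(\cdot,0)=y_0,
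\end{equation}
with either $\partial_\n y=0$ or $y=0$ on $\Gamma$. Every statement below covers both choices. We put $X=-\B$, write $Xf=X\cdot\nabla f$, and denote the flow of $X$ by $\mathcal X_t$. Its orbits are the backward trajectories of $\B$. After reversing time, the adjoint system is
\begin{equation}\label{adj}
\partial_t\varphi+\dv(\varphi X)-\e\Delta\varphi=0,\qquad \varphi(\cdot,0)\in L^2(\Omega),
\end{equation}
with the same boundary condition. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$.

\begin{definition}
The cost of null-controllability is
\[
\K(\e,T):=\sup\big\{\|\varphi(T)\|/\|\varphi\|_{L^2(\omega_T)}:\ \varphi\ne0\text{ solves \eqref{adj}}\big\}.
\]
\end{definition}
By duality, $\K(\e,T)$ is the least constant such that every $y_0$ can be driven to zero at time $T$ by a control of norm at most $\K(\e,T)\|y_0\|$. It is nonincreasing in $T$.

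The flushing condition of \cite{GL,ET1} asks that every backward trajectory from $\Ob$ meet $\omega$. It never holds under (H1)--(H2), because $\Gamma$ is a periodic orbit. What can hold is its interior part:
\begin{equation}\label{FC}\tag{$\mathcal{FC}_0$}
\forall x\in\Omega,\ \exists t>0,\quad \mathcal X_t(x)\in\omega .
\end{equation}

\begin{notation}
Let $\ell$ be the period of $\Gamma$, and let $\av F=\ell^{-1}\int_0^\ell F(\mathcal X_t(x))\,dt$, $x\in\Gamma$, be the time average on $\Gamma$. For a vector field $Z$, let $\DD Z$ be the symmetric part of its Jacobian matrix, viewed as a bilinear form. The speed, the normal strain and the shear on $\Gamma$, and the Floquet exponent of $\Gamma$, are
\[
v=|\B|,\qquad a=-\DD\B(\n,\n),\qquad \sigma=-\frac{2\,\DD\B(\n,\B)}{|\B|^2},\qquad \lambda=\av a=-\av{\dv\B}.
\]
When $\lambda>0$, the equation $XR+aR=|\sigma|$ has a unique solution $R$ on $\Gamma$, and we set
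\begin{equation}\label{gamma}
\gamma_*:=\frac1\lambda\left(1+\frac{\av{R^2}}{2\av{v^{-2}}}\right).
\end{equation}
\end{notation}

Our first result is that a logarithmic time compensates for the trapping by the boundary.

\begin{theorem}\label{m1}
Assume \textup{(H1)}, \textup{(H2)} and the following conditions:
\begin{enumerate}[label=\textup{(\arabic*)}]
\item $\lambda>0$,
\item the interior flushing condition \eqref{FC} holds.
\end{enumerate}
Then for every $\gamma>\gamma_*$ there is $C>0$ such that
\[
\K(\e,T)\le C\qquad\text{for all small $\e$ and all }T\ge\gamma\log(1/\e).
\]
\end{theorem}

The second result gives lower bounds. It does not use \eqref{FC}.

\begin{theorem}\label{m2}
Assume \textup{(H1)} and \textup{(H2)}, let $\gamma>0$, and assume one of the following conditions:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\lambda\le0$;
\item $\lambda>0$ and $\gamma<1/\lambda$;
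\item $\lambda>0$, $\gamma<\gamma_*$, and either $\sigma\ge0$ on $\Gamma$ or $\sigma\le0$ on $\Gamma$.
\end{enumerate}
Then for every $M>0$,
\[
\K\big(\e,\gamma\log(1/\e)\big)\ge\e^{-M}\qquad\text{for all small }\e .
\]
\end{theorem}

Thus, under \eqref{FC}, uniform controllability in logarithmic time holds if and only if $\lambda>0$. If moreover $\sigma$ does not change sign, the minimal time is $\gamma_*\log(1/\e)$ to leading order. It then depends neither on $\omega$ nor on the choice of boundary condition. When $\sigma$ changes sign, we only locate the constant in $[1/\lambda,\gamma_*]$.

\begin{example}
Let $\Omega$ be the unit disc, $0\in\omega$ and $x^\perp=(-x_2,x_1)$. For a smooth field $\B=(1-|x|^2)x+\alpha(|x|)x^\perp$ with $\alpha(1)\ne0$, we have $a=\lambda=2$ and $|\sigma|=|\alpha'(1)/\alpha(1)|$. The minimal time is
\[
\Big(\frac12+\frac{\alpha'(1)^2}{16}\Big)\log\frac1\e .
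\]
For $\alpha=1$ this is the field proposed in \cite[Remark 2]{ET2}, with its sign chosen so that backward trajectories enter $\omega$. The opposite field falls under Theorem \ref{m2}(a). For the field $e^{-|x|^2}\big(x^\perp+(1-|x|^2)x\big)$ of \cite[Example 1]{ET1}, the minimal time is $\frac{3e}4\log(1/\e)$.
\end{example}

\begin{remark}
For $\lambda>0$, put
\begin{equation}\label{LD}
L=\frac1{2\lambda}\log\frac1\e,\qquad D_0=\av{v^{-2}},\qquad D_1=D_0+\av{R^2}.
\end{equation}
Then $\gamma_*\log(1/\e)=L+(D_1/D_0)L$. This can be read as follows when $\sigma$ has one sign. A trajectory at distance $\sqrt\e$ from $\Gamma$ needs the time $L$ to leave a fixed neighborhood of $\Gamma$; compare \cite{Kif}. During a first period of length $L$, cancellations between exponentially large modes can hide a solution from $\omega$. Afterwards, a wave of time frequency $\tau$ decays at the rate $D_0\e\tau^2$ in the boundary layer, but at the rate $D_1\e\tau^2$ on its journey to $\omega$. The second period makes up for this loss. The constant $D_1$ is the usual phase diffusion constant of a limit cycle \cite{GPS}.
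\end{remark}

The closest earlier work is that of Et-tahri, B\'arcena-Petisco, Boutaayamou and Maniar. In \cite{ET1} they prove a Carleman estimate for tangential fields with Neumann conditions and combine it with the flushing condition. In \cite[Remark 2]{ET2} they observe that these two hypotheses are incompatible. They state there as open, even for Dirichlet conditions, the behavior of the cost when the boundary is a periodic orbit and only \eqref{FC} holds. Theorems \ref{m1} and \ref{m2} address this problem. We use one result from this literature: under (H1)--(H2), there is $C_0$ such that
\begin{equation}\label{crude}
\K(\e,1)\le e^{C_0/\e}\qquad(0<\e<1).
\end{equation}
It follows from the Carleman estimate of \cite[Section 6]{ET1} for Neumann conditions, and from that of Guerrero and Lebeau \cite{GL} for Dirichlet conditions.

The usual argument combines \eqref{crude} with a dissipation estimate. Here the dissipation rate is only of order one, so that argument needs a time of order $1/\e$. Our main tool is a Carleman estimate whose weight is much smaller than $1/\e$ and varies at the scale of the boundary layer. Because of the shear, it is useful only after localization in the time frequency. Several ingredients are classical. Convex weights in time go back to Agmon and Nirenberg \cite{AN}. The cancellation of boundary terms between two weights is due to Fursikov and Imanuvilov \cite{FI} and is used in \cite{ET1}. Localization in the time frequency follows an idea of Tataru \cite{Tat}, which we implement with Ehrenpreis cut-offs \cite[Section 1.3]{Hor}. The lower bound adapts the Phragm\'en--Lindel\"of proof of Hardy's uncertainty principle \cite{Har}.

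The study of control costs at vanishing viscosity began with Coron and Guerrero \cite{CG} in one dimension and Guerrero and Lebeau \cite{GL} in higher dimensions. Neumann and Robin conditions are treated in \cite{BP,ET3}. After the bounds of \cite{Gla,Lis}, among others, the exact minimal times for a constant speed on an interval were found by Koike and Laheurte \cite{KL}. For gradient fields, Laurent and L\'eautaud \cite{LL1,LL2} showed that the minimal time can be much larger than the flushing time, in part because of transverse oscillations. In all these works the control time is independent of $\e$.

Section \ref{s2} contains the constructions that involve only the flow. Section \ref{s3} sets up the localization in the time frequency. Dissipation and Carleman estimates are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} studies the adjoint solution used for the lower bounds. The theorems are proved in Section \ref{s7}, and Section \ref{s8} lists open problems.

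\section{Some preliminary results on the flow}\label{s2}

Let $d=\operatorname{dist}(\cdot,\Gamma)$. Parametrize $\Gamma$ by the time $\theta\in\R/\ell\mathbb Z$ of the flow, and extend $\theta$ near $\Gamma$ as a constant along normals. Apply the identity
\[
X(\nabla f_1\cdot\nabla f_2)=\nabla Xf_1\cdot\nabla f_2+\nabla f_1\cdot\nabla Xf_2-2\,\DD X(\nabla f_1,\nabla f_2)
\]
to the pairs $(d,d)$ and $(d,\theta)$. This gives
\begin{equation}\label{coord}
Xd=ad+O(d^2),\qquad X\theta=1+\sigma d+O(d^2).
\end{equation}
On $\Gamma$ we also have $|\nabla\theta|=1/v$, $\DD X(X,X)=vXv$ and $\dv X=a+Xv/v$. Since $X$ is tangent, it preserves the class of smooth functions vanishing on $\Gamma$. If $F\in C^\infty(\Gamma)$ and $\av F=0$, there is a smooth $h\ge0$ with $Xh=F$ and $\partial_\n h=0$ on $\Gamma$: take a function of $\theta$ near $\Gamma$.

\begin{lemma}\label{Lk}
Let $g_0\in C^\infty(\Gamma)$ satisfy $\av{g_0}=\lambda$. There is $k\in C^\infty(\Ob)$, comparable to $d$, such that $g:=Xk/k$ is smooth on $\Ob$, and $g=g_0$, $\Delta k=0$ on $\Gamma$.
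\end{lemma}
\begin{proof}
Near $\Gamma$ take $k=k_1(\theta)d+k_2(\theta)d^2$. Here $k_1>0$ solves $k_1'/k_1=g_0-a$, and $k_2$ is chosen so that $\Delta k=0$ on $\Gamma$. Extend $k$ to a positive function in $\Omega$.
\end{proof}

In the rest of this section we assume $\lambda>0$ and \eqref{FC}.

\begin{lemma}\label{Lh}
There is an open set $\omega_0\subset\subset\omega$ with the following property. For every $F\in C^\infty(\Ob)$ with $\av F=0$ and every $\eta>0$, there is a smooth $h\ge0$ with $\partial_\n h=0$ and
\[
|Xh-F|+|X(Xh-F)|\le\eta\qquad\text{on }\U:=\Ob\setminus\omega_0 .
\]
\end{lemma}
\begin{proof}
Take $k$ with $g_0=\lambda$, and $\rho_0$ such that $g\ge\lambda/2$ on $\{k\le\rho_0\}$. For $0<\rho\le\rho_0$, the compact set $\{k\ge\rho\}$ is forward invariant and enters $\{k\ge\rho_0\}$ in finite time. By \eqref{FC} and compactness, there are a function $0\le\beta\in C_c^\infty(\omega)$, independent of $\rho$, and times $t_\rho$ such that $\int_0^{t_\rho}\beta(\mathcal X_tx)\,dt\ge1$ whenever $k(x)\ge\rho$. Choose $\omega_0\supset\supp\beta$.

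Take $h_0$ with $Xh_0=F$ and $\partial_\n h_0=0$ on $\Gamma$, and put $F_1=F-Xh_0$. Let $\chi$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$, and put $F_2=\chi(k/\rho)F_1$. Since $F_1$ and $XF_1$ are $O(k)$, we have $|F_1-F_2|+|X(F_1-F_2)|\le C\rho$. Define
\[
h_1(x)=\int_0^\infty F_2(\mathcal X_{-t}x)\,(1-\chi)\Big(2\int_0^t\beta(\mathcal X_{-s}x)\,ds\Big)\,dt .
\]
The integrand vanishes for $t\ge t_\rho$, so $h_1$ is smooth. It vanishes on $\{k<\rho\}$, and differentiation along the flow gives $Xh_1=F_2$ wherever $\beta=0$. Take $\rho$ small and $h=h_0+h_1+\text{const}$.
\end{proof}

We shall also use the following \emph{smoothing property}. If $f$ and its derivative $Xf$ along the flow are continuous on $\Ob$, there are smooth $f_j$ such that $f_j\to f$ and $Xf_j\to Xf$ uniformly. Indeed, $C^\infty(\Ob)$ is dense in $C(\Ob)$ and invariant under the flow, so it is a core for the generator \cite[Proposition II.1.7]{EN}.

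\begin{definition}
Let $Z=\pm X$, $\kappa\in\R$, and let $m>0$ and $b$ be smooth on $\Ob$. The triple $(m,b,\kappa)$ is a \emph{multiplier} for $Z$ on a compact set if the quadratic form
\[
Q(\xi)=2m\,\DD Z(\xi,\xi)-(Zm+2\kappa)|\xi|^2+b\,(Z\cdot\xi)^2
\]
is positive definite at each point of that set. A pair $(\kappa,D)$ of positive numbers is \emph{admissible} if $X$ has a multiplier $(m,b,\kappa)$ on $\U$ with $\av{1/m}=1$ and $\av b=2\kappa D$.
\end{definition}

\begin{proposition}\label{Padm}
Let $0<\delta<\lambda$. There is an admissible pair with $\kappa>\lambda-\delta$. There is another one with $\kappa>\lambda/3$ and $D<D_1+\delta$.
\end{proposition}
\begin{proof}
Suppose that $a_0,b_0\in C^\infty(\Gamma)$ satisfy
\begin{equation}\label{b0}
a_0<a,\qquad \kappa:=\av{a_0}>0,\qquad b_0>\frac2{v^2}\Big(a_0-\frac{Xv}v\Big)+\frac{\sigma^2}{2(a-a_0)} .
\end{equation}
In the frame $(-\n,X/v)$, the form $Q_0(\xi)=2\DD X(\xi,\xi)-2a_0|\xi|^2+b_0(X\cdot\xi)^2$ equals
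\[
2(a-a_0)\xi_1^2+2\sigma v\,\xi_1\xi_2+(2Xv/v-2a_0+b_0v^2)\xi_2^2 ,
\]
so it is positive definite on $\Gamma$. Extend $a_0$ and $b_0$ smoothly, and lower $a_0$ away from $\Gamma$ so that $Q_0$ is positive definite on $\Ob$.

Lemma \ref{Lh} gives $h$ with $\kappa/2+Xh\le a_0$ on $\U$. Put $a_1=\max(a_0,\kappa/2+Xh)$ and
\[
m(x)=2\kappa\int_0^\infty\exp\Big(-2\int_0^ta_1(\mathcal X_sx)\,ds\Big)dt,\qquad b=mb_0 .
\]
The integral converges uniformly, and $Xm=2a_1m-2\kappa$. Hence $Q=mQ_0$ on $\U$. Averaging $Xm/m$ on $\Gamma$ gives $\av{1/m}=1$. Replace $m$ by a smooth approximation, using the smoothing property, and multiply $(m,b,\kappa)$ by the new value of $\av{1/m}$. This yields a normalized multiplier and changes $\kappa$ and $\av b/2\kappa$ as little as we wish.

For the first pair, take $a_0=a-\delta/2$ and a large constant $b_0$. For the second, take a smooth $\tilde\sigma>|\sigma|$ close to $|\sigma|$, and let $\tilde R>0$ solve $X\tilde R+a\tilde R=\tilde\sigma$ on $\Gamma$. Put
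\[
a_0=a-\frac{\tilde\sigma}{2\tilde R},\qquad V=v^{-2}+\tilde R^2,\qquad b_0=XV+2a_0V=\frac2{v^2}\Big(a_0-\frac{Xv}v\Big)+\tilde\sigma\tilde R .
\]
Since $\av{\tilde\sigma/\tilde R}=\lambda$, we get $\kappa=\lambda/2$, and \eqref{b0} holds because $\tilde\sigma^2>\sigma^2$. On $\Gamma$ we have $b=X(mV)+2\kappa V$. Hence $\av b/2\kappa=\av V$, which is close to $D_1$.
\end{proof}

\section{Weights and localization in the time frequency}\label{s3}

\subsection{The conjugated operator}
Put $q=\frac12\dv X$, so that $\av q=\lambda/2$. For $Z=\pm X$ let
\[
P_Z=\partial_t+Z+\tfrac12\dv Z+q-\e\Delta .
\]
Then $P_X$ is the operator in \eqref{adj} and $P_{-X}$ is the one in \eqref{sys}. For a real weight $\Phi(x,t)$ we have $e^\Phi P_Ze^{-\Phi}=\mathcal A+\mathcal S$, where
\begin{equation}\label{conj}
\begin{aligned}
\mathcal A&=\partial_t+Y+\tfrac12\dv Y,& Y&=Z+2\e\nabla\Phi,\\
\mathcal S&=-\e\Delta-V,& V&=\partial_t\Phi+Z\Phi+\e|\nabla\Phi|^2-q .
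\end{aligned}
\end{equation}
If $f$ is complex valued and satisfies the boundary condition, then $w=e^\Phi f$ satisfies
\begin{equation}\label{energy}
\re(e^\Phi P_Zf,w)=\frac12\frac d{dt}\|w\|^2+\e\|\nabla w\|^2-\int_\Omega V|w|^2 .
\end{equation}
The boundary integrand $\frac12(Y\cdot\n)|w|^2-\e\re(\bar w\,\partial_\n w)$ vanishes for both boundary conditions.

For $A\ge0$ and $\beta>0$ we shall use the time profile
\[
\Theta(t)=\Theta_{A,\beta,t_c}(t):=-\frac A\beta\log\big(1+e^{-\beta(t-t_c)}\big)\le0 .
\]
It satisfies
\begin{equation}\label{logi}
\begin{gathered}
0\le\Theta'\le\min(A,\beta|\Theta|),\qquad |\Theta''|\le\beta\Theta',\qquad|\Theta'''|\le\beta^2\Theta',\\
-\frac A\beta e^{-\beta(t-t_c)}\le\Theta(t)\le A(t-t_c).
\end{gathered}
\end{equation}

\subsection{Filters}
Let $I$ be a bounded interval, $\mu>0$ and $J\in\mathbb N$. Let $G_j$ be the uniform probability density on $[0,\sqrt{\mu/j}]$. The \emph{filter} with parameters $(I,\mu,J)$ is $G=\mathbf 1_I*G_1*\dots*G_J$. It is supported in $\overline I+[0,2\sqrt{\mu J}]$. Since $G_j'$ is a measure of total variation $2\sqrt{j/\mu}$,
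\begin{equation}\label{Gj}
\|G^{(j)}\|_{L^2(\R)}^2\le|I|\,j!\,(4/\mu)^j\qquad(0\le j\le J).
\end{equation}
For $\tau\in\R$ we always write $\nu=\e\tau^2$. For a function $\varphi$ of $(x,t)$ we put
\begin{equation}\label{filt}
\varphi_j(t)=\int G^{(j)}(s)e^{i\tau s}\varphi(t-s)\,ds,\qquad\text{so that}\quad(\partial_t-i\tau)\varphi_j=\varphi_{j+1}.
\end{equation}
This operation commutes with $P_Z$ and preserves the boundary condition.

\subsection{The setting for Theorem \ref{m1}}\label{setting}
Assume $\lambda>0$ and \eqref{FC}. Fix $\gamma>0$, and let $T=\gamma\log(1/\e)=2\lambda\gamma L$. Let $\varphi$ solve \eqref{adj}. We use the filter with
\[
I=[0,1],\qquad\mu=\e L^{3/2},\qquad J=\lceil1/\e\rceil .
\]
It is supported in $[0,s_0]$ with $s_0=1+2\sqrt{\mu J}=O(L^{3/4})$. Put $t_0=s_0+2$. For $t\ge t_0-1$ the $\varphi_j$ are smooth solutions of \eqref{adj}. For a set $\mathcal Q\subset\Omega\times\R$ let
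\[
[\mathcal Q]_\beta=\sum_{j=0}^J\frac{\beta^j}{j!}\|\varphi_j\|^2_{L^2(\mathcal Q)},
\]
and define
\begin{align*}
E_n(t)&=[\Omega\times(t,t+1)]_{n\e L},\\
\M&=[\omega\times(t_0-1,T)]_{\mu/8}+[\Omega\times(T-2,T)]_{\mu/8}+e^{-2C_0/\e}[\Omega\times(t_0,T)]_{\mu/8}.
\end{align*}
Both quantities depend on $\tau$. For fixed $n$ and small $\e$ we have $(8n\e L/\mu)^J\le e^{-2C_0/\e}$, and hence
\begin{equation}\label{top}
E_n(t_0)\le e^{2C_0/\e}\M,\qquad \frac{(n\e L)^J}{J!}\|\varphi_J\|^2_{L^2(\Omega\times(t_0,T))}\le\M .
\end{equation}
Plancherel's theorem gives $\int|\varphi_j(x,t)|^2d\tau=2\pi\int G^{(j)}(s)^2|\varphi(x,t-s)|^2ds$. By \eqref{crude}, $\|\varphi(t)\|\le e^{C_0/\e}\|\varphi\|_{L^2(\omega_T)}$ for $1\le t\le T$. With \eqref{Gj} we obtain
\begin{equation}\label{intM}
\int_\R\M\,d\tau\le CL\big(\|\varphi\|^2_{L^2(\omega_T)}+\mathcal N^2\big),\qquad\mathcal N:=\max_{T-t_0\le t\le T}\|\varphi(t)\| .
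\end{equation}
In this setting, constants and the smallness of $\e$ may depend on $\gamma$, $n$ and a small parameter $\delta$. They never depend on $\tau$ or $\varphi$.

\section{Dissipation results}\label{s4}

We work in the setting of Section \ref{setting}.

\begin{lemma}\label{Ldiss}
For small $\e$ and $0\le t\le t'$,
\[
\|\varphi(t')\|^2\le Ce^{-\lambda(t'-t)/2}\|\varphi(t)\|^2+C\|\varphi\|^2_{L^2(\omega\times(t,t'))}.
\]
\end{lemma}
\begin{proof}
Lemma \ref{Lh} gives $H$ with $XH-q\le-\lambda/3$ on $\U$. For $\Phi=H$ and small $\e$ we have $V\le-\lambda/4+C\mathbf 1_{\omega_0}$. Apply \eqref{energy} and Gr\"onwall's lemma.
\end{proof}

Oscillation in time forces oscillation along the flow, which increases the dissipation.

\begin{proposition}\label{Pdiss}
Let $0<\delta<1$. There are $\eta_0,n,C>0$ such that the following holds for small $\e$. If $0\le\bar\nu\le\min(\nu,\eta_0/\e)$, $t_a\ge t_0$ and $t_a+2\delta L\le t_b\le T$, then
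\[
\|\varphi_0(t_b)\|^2\le C\exp\Big(-2(1-\delta)\big(D_0\bar\nu+\tfrac\lambda2\big)(t_b-t_a-2\delta L)\Big)E_n(t_a)+C\M .
\]
\end{proposition}
\begin{proof}
Let $\varpi=(|X|^2+k)^{-1}$, with any $k$ from Lemma \ref{Lk}. This function is smooth and positive, $\varpi|X|^2\le1$, and $\av\varpi=D_0$. Lemma \ref{Lh} gives $H,h\ge0$ with zero normal derivatives such that, on $\U$,
\[
XH-q\le-(1-\tfrac\delta2)\tfrac\lambda2,\qquad 0\le(1-\delta)D_0(1+Xh)\le(1-\tfrac\delta2)\varpi .
\]
Take $\Theta=\Theta_{A,\,2\lambda/\delta,\,t_b-\delta L}$ with $A=(1-\delta)D_0\bar\nu$. For $t\le t_b$ put
\[
\Phi=H+(1-\delta)\tfrac\lambda2(t-t_b)+\Theta(t+h),\qquad w_j=e^\Phi\varphi_j .
\]
Since $\e|\nabla\Phi|^2\le C\e(1+\bar\nu)^2$, for small $\eta_0$ and $\e$ we have
\[
V\le(1-\tfrac\delta3)\bar\nu\varpi+C(1+\Theta')\mathbf 1_{\omega_0}.
\]
Moreover $(1+\Theta')e^{2\Phi}\le C$, because $\Theta'\le\beta|\Theta|$.

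We have $(\mathcal A+\mathcal S)w_j=0$ and $\partial_tw_j=(i\tau+\partial_t\Phi)w_j+w_{j+1}$. Multiply by $\varpi\bar w_j$, integrate over $\Omega$ and take imaginary parts. As $\sqrt\varpi\,|Y|\le1+C\e(1+\bar\nu)$, we get
\[
|\tau|\,\|\sqrt\varpi\,w_j\|\le\big(1+C\e(1+\bar\nu)\big)\|\nabla w_j\|+C\|w_{j+1}\| .
\]
Therefore $\e\|\nabla w_j\|^2\ge(1-\frac\delta3)\nu\|\sqrt\varpi\,w_j\|^2-C\e\|w_{j+1}\|^2$, and \eqref{energy} gives
\[
\frac d{dt}\|w_j\|^2\le C_1\e\|w_{j+1}\|^2+C\|\varphi_j\|_{L^2(\omega)}^2\qquad(j<J).
\]
With $c_j(t)=(C_1\e(t_b-t))^j/j!$, the sum telescopes:
\[
\frac d{dt}\sum_{j<J}c_j\|w_j\|^2\le C_1\e c_{J-1}\|w_J\|^2+C\sum_{j<J}c_j\|\varphi_j\|^2_{L^2(\omega)} .
\]
Take $n=2C_1T/L$, so that $C_1\e c_{J-1}\le(n\e L)^J/J!$. By \eqref{top}, the integral of the right-hand side over $(t_0,t_b)$ is at most $C\M$. Integrate from $t$ to $t_b$ and average over $t\in(t_a,t_a+1)$. By \eqref{logi}, we have $\Phi\le C-(1-\delta)(D_0\bar\nu+\frac\lambda2)(t_b-t_a-2\delta L)$ on that interval. At time $t_b$ we have $\Phi\ge-CAe^{-2\lambda L}=-CA\e\ge-C$. The result follows.
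\end{proof}

\section{Carleman estimates}\label{s5}

\subsection{A weighted inequality}

\begin{lemma}\label{Lbasic}
Let $(m,b,\kappa)$ be a multiplier for $Z=\pm X$ on a compact set $\mathcal V\subset\Ob$. There is $C>0$ such that the following holds for all small $\eta$, all $0<\e\le\eta$, all $\tau\in\R$ and all open intervals $I$. Let $\Phi_\pm=\Phi_0(x,t)\pm\Psi(x)$ be smooth, with $\partial_\n\Phi_0=\Psi=\Delta\Psi=0$ on $\Gamma$, and suppose that
\begin{equation}\label{small}
\e\big(|\partial_t\Phi_\pm|+|\nabla\Phi_\pm|+|\nabla^2\Phi_\pm|\big)+\e^{3/2}|\nabla^3\Phi_\pm|\le\eta\qquad\text{on }\mathcal V\times I .
\end{equation}
Define $Y_\pm,V_\pm$ by \eqref{conj}, and put
\[
W_\pm=(\partial_t+Y_\pm)(mV_\pm)+2\kappa V_\pm-b\nu .
\]
Then every smooth $f$ with compact support in $\mathcal V\times I$ that satisfies the boundary condition obeys
\begin{multline*}
\sum_\pm\iint\Big(W_\pm-C\sqrt\eta\,\big(1+\nu+|\partial_t\Phi_0|\big)\Big)e^{2\Phi_\pm}|f|^2\\
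\le\frac C{\sqrt\eta}\sum_\pm\iint e^{2\Phi_\pm}\big(|P_Zf|^2+\e|(\partial_t-i\tau)f|^2\big).
\end{multline*}
\end{lemma}
\begin{proof}
\step{Step 1. An identity.} We omit the index $\pm$, and put $w=e^\Phi f$ and $F=\mathcal Aw+\mathcal Sw$. Integrate $2\re\iint m\,\mathcal Aw\,\overline{\mathcal Sw}$ by parts and use \eqref{energy}. This gives
\begin{align}
\iint m|F|^2-2\kappa\re\iint F\bar w
&=\iint m\big(|\mathcal Aw|^2+|\mathcal Sw|^2\big)+\iint(W+b\nu)|w|^2\notag\\
&\quad+\e\iint\Big(2m\,\DD Y(\nabla w,\nabla\bar w)-(Ym+2\kappa)|\nabla w|^2\Big)\label{ident}\\
&\quad+\e\re\iint\big(2\mathcal Aw\,\nabla m+mw\,\nabla\dv Y\big)\cdot\nabla\bar w+\mathcal B,\notag
\end{align}
where
\[
\mathcal B=\iint_{\Gamma\times I}m\Big((Y\cdot\n)\big(\e|\nabla w|^2-V|w|^2\big)-2\e\re\big(\mathcal Aw\,\partial_\n\bar w\big)\Big).
\]

\step{Step 2. The boundary terms.} On $\Gamma$, the fields $Y_\pm$ have the same tangential part and opposite normal parts. Also $V_+=V_-$ and $\dv Y_+=\dv Y_-$ there. In the Neumann case, $w_+=w_-$ and $\partial_\n w_+=-\partial_\n w_-$ on $\Gamma$, so $\mathcal A_+w_+=\mathcal A_-w_-$. In the Dirichlet case, $\partial_\n w_+=\partial_\n w_-$ and the integrand is $-\e m(Y\cdot\n)|\partial_\n w|^2$. In both cases $\mathcal B_++\mathcal B_-=0$.

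\step{Step 3. The interior terms.} The left-hand side of \eqref{ident} is at most $\iint(C\eta^{-1/2}|F|^2+\sqrt\eta|w|^2)$. By \eqref{small}, the integrand on the third line, with its factor $\e$, is at most $C\sqrt\eta\,(|\mathcal Aw|+|w|)\sqrt\e|\nabla w|$ in modulus. By the multiplier property, the second line is at least $\iint(c\e|\nabla w|^2-b\e|Zw|^2)$. Finally,
\[
Zw+i\tau w=\mathcal Aw-e^\Phi(\partial_t-i\tau)f-\big(\partial_t\Phi+\tfrac12\dv Y\big)w-2\e\nabla\Phi\cdot\nabla w .
\]
Using \eqref{small} again, we get
\begin{align*}
\big|\e|Zw|^2-\nu|w|^2\big|&\le\sqrt\eta\,\nu|w|^2+2\eta^{-1/2}\e|Zw+i\tau w|^2\\
&\le C\sqrt\eta\Big(|\mathcal Aw|^2+\e|\nabla w|^2+(1+\nu+|\partial_t\Phi|)|w|^2\Big)+\frac{C\e}{\sqrt\eta}e^{2\Phi}|(\partial_t-i\tau)f|^2 .
\end{align*}
Thus $-b\e|Zw|^2$ cancels $b\nu|w|^2$ up to these errors. For small $\eta$, the errors in $|\mathcal Aw|^2$ and $\e|\nabla w|^2$ are absorbed. Summing over the two signs completes the proof.
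\end{proof}

\subsection{The estimate for the adjoint system}
We work in the setting of Section \ref{setting}.

\begin{proposition}\label{Pcarl}
Let $(\kappa,D)$ be admissible and $0<\delta<\kappa$. There are $\eta_0,C>0$ and a smooth $h\ge0$ such that the following holds for small $\e$ and $\e(1+\nu)\le\eta_0$. There is $\Phi_\nu\in C^\infty(\Ob)$ with
\[
0\le\Phi_\nu\le\Pi:=\big(D\nu+\tfrac\lambda2+3\delta(1+\nu)\big)L
\]
such that, for every smooth $\Theta:\R\to\R$ with
\begin{equation}\label{Theta}
0\le\e\Theta'\le\eta_0,\qquad|\Theta''|\le2(\kappa-\delta)\Theta',\qquad|\Theta'''|\le4\kappa^2\Theta',
\end{equation}
the weight $\Phi=\Phi_\nu+\Theta(t+h)$ satisfies
\[
\iint\big(1+\Theta'(t+h)\big)e^{2\Phi}|f|^2\le C\iint e^{2\Phi}\big(|P_Xf|^2+\e|(\partial_t-i\tau)f|^2\big).
\]
Here $f$ is any smooth function with compact support in $\U\times\R$ that satisfies the boundary condition.
\end{proposition}
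\begin{proof}
Let $(m,b,\kappa)$ be the multiplier. Put $\mathcal TF=(\partial_t+X)(mF)+2\kappa F$ and $\Lambda=1+\nu+\Theta'(t+h)$. In Lemma \ref{Lbasic} we then have
\begin{equation}\label{W}
W=\mathcal TV+2\e\nabla\Phi\cdot\nabla(mV)-b\nu .
\end{equation}
We first fix all auxiliary functions, then a small number $\eta$, and then $\eta_0$. The constants $c,C$ in Steps 1--3 are independent of $\eta$ and $\eta_0$.

\step{Step 1. The slow part of the weight.} The function
\[
\frac1{m(x)}\int_0^\infty b(\mathcal X_{-t}x)\exp\Big(-2\kappa\int_0^t\frac{ds}{m(\mathcal X_{-s}x)}\Big)dt
\]
is a continuous solution of $\mathcal TF=b$. By the smoothing property, there is a smooth $V_*$ with $|\mathcal TV_*-b|\le\delta\kappa/m$. Averaging on $\Gamma$ gives $|\av{V_*}-D|\le\delta/2$. Put
\[
\bar V=\nu V_*+\frac{\delta(1+\nu)}m,\qquad p=\frac{\av{\bar V}}\lambda+\frac12 .
\]
Then $\mathcal T\bar V-b\nu\ge\delta\kappa(1+\nu)/m$ and $0<\lambda p\le D\nu+\frac\lambda2+2\delta(1+\nu)$.

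Take $k$ and $g$ from Lemma \ref{Lk} with $g_0=\lambda/m$. The function $\bar V+q-pg$ is affine in $\nu$, and its two coefficients have zero average on $\Gamma$. Lemma \ref{Lh} gives $H=\nu H_1+H_2\ge0$ such that $XH$ approximates it. It also gives $h\ge0$ such that $Xh$ approximates $1/m-1$. Put
\[
\Phi_s=H+\Theta(t+h),\qquad V_s=pg+XH-q+\Theta'(t+h)(1+Xh).
\]
Up to the approximation errors, $V_s$ equals $\bar V+\Theta'/m$ on $\U$, and $\mathcal TV_s$ equals $\mathcal T\bar V+(\Theta''+2\kappa\Theta')/m$. These errors are arbitrarily small multiples of $\Lambda$. By \eqref{Theta} we may thus arrange that
\begin{equation}\label{slow}
\mathcal TV_s-b\nu\ge c\Lambda\qquad\text{on }\U .
\end{equation}
The derivatives of $\Phi_s$ of orders one to three are $O(\Lambda)$.

\step{Step 2. The boundary layer part.} Let $\alpha=\min(1/2,\kappa/\lambda)$ and $\psi(z)=\int_0^z(1+s^2)^{-(1+\alpha)/2}ds$. Choose a smooth $h_1\ge0$ with
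\[
\partial_\n h_1=0,\qquad Xh_1+|\nabla k|^2=\av{|\nabla k|^2}/m\qquad\text{on }\Gamma .
\]
Put
\[
N=\frac{1+\nu}{\eta^2},\qquad r=\Big(\frac{\e N}\eta\Big)^{1/2},\qquad z=\frac kr ,
\]
and define
\[
\Phi_\pm=\Phi_s+F_\pm,\qquad F_\pm=\frac p2\log(1+z^2)+\eta Nh_1\psi'(z)^2\pm N\psi(z).
\]
Note that $\sqrt\e\le r\le(\eta_0/\eta^3)^{1/2}$ and $p\le C\eta^2N$. The boundary requirements of Lemma \ref{Lbasic} hold with $\Psi=N\psi(z)$, because $\psi$ is odd and $\Delta k=0$ on $\Gamma$. We have $|\nabla^jF_\pm|\le CNr^{-j}$ for $j=1,2,3$. So for small $\eta_0$, \eqref{small} holds with $C\eta$ in place of $\eta$.

Set $\Phi_\nu=H+F_+$, so that $\Phi=\Phi_+$. Since $\log(1/r)\le\lambda L$, we have $0\le\Phi_\nu\le p\lambda L+C_\eta(1+\nu)$. This is at most $\Pi$ for small $\e$.

\step{Step 3. Computation of $W_\pm$.} Write $\mathsf O_j$ for a function $S(x,z)$, evaluated at $z=k/r$, such that
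\[
|\partial_x^\beta\partial_z^lS|\le C_{\beta l}(1+z)^{-j-l}\qquad\text{for }0\le z\le\max k/r,
\]
uniformly in the parameters. Since $Xz=gz$, the operators $X$ and $\mathcal T$ preserve the class $\mathsf O_j$. Since $r(1+z)\le C$, the operator $r\nabla$ maps $\mathsf O_j$ into $\mathsf O_{j+1}$. From $\e N=\eta r^2$ we obtain
\begin{align*}
\e\nabla F_\pm&=\eta r\big(\pm\psi'\nabla k+\eta\,\mathsf O_1\big),\\
V_\pm&=V_s\pm Ngz\psi'+\eta NU+\eta^2N\mathsf O_2+\e\nabla\Phi_s\cdot\nabla(\Phi_s+2F_\pm),
\end{align*}
where $U=X(h_1\psi'^2)+|\nabla k|^2\psi'^2$ is in $\mathsf O_2$.

Insert these expressions in \eqref{W}. Apart from $\mathcal TV_s$, every term that involves $\Phi_s$ or $V_s$ is $O(\e\Lambda^2+r\Lambda)$. Next, $g-\lambda/m$ and $X(mg)$ are $O(k)$, and $kz\psi'\le Cr^\alpha$. Hence
\[
\mathcal T(gz\psi')=\mathcal J+O(r^\alpha),\qquad\mathcal J:=\frac\lambda m\,z\psi'\Big(2\kappa+\lambda\frac{1-\alpha z^2}{1+z^2}\Big)\ge c\,z\psi' .
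\]
Altogether,
\begin{equation}\label{Wpm}
W_\pm=\mathcal TV_s-b\nu\pm N\mathcal J+\eta N\big(U_1+\eta\,\mathsf O_2\big)+O\big(\e\Lambda^2+r\Lambda+Nr^\alpha\big),
\end{equation}
where $U_1=\mathcal TU+2\psi'\nabla k\cdot r\nabla(mgz\psi')$ is in $\mathsf O_2$. By the choice of $h_1$,
\[
U_1=2\kappa\av{|\nabla k|^2}/m+2\lambda|\nabla k|^2\ge c\qquad\text{on }\Gamma .
\]
As $|\nabla U_1|\le C/r$, it follows that $U_1\ge c-Cz$. So there is $z_0>0$, independent of small $\eta$, such that $U_1+\eta\,\mathsf O_2\ge0$ for $z\le z_0$. For $z\ge z_0$ we have $|U_1+\eta\,\mathsf O_2|\le C\mathcal J$.

\step{Step 4. Conclusion.} We have $e^{2\Phi_-}=e^{-4N\psi(z)}e^{2\Phi_+}\le e^{2\Phi_+}$. For small $\eta$ and $z\ge z_0$ we even have $e^{2\Phi_-}\le\frac12e^{2\Phi_+}$. In both ranges of $z$, therefore,
\[
\sum_\pm\big(\pm N\mathcal J+\eta N(U_1+\eta\,\mathsf O_2)\big)e^{2\Phi_\pm}\ge0 .
\]
For fixed $\eta$, the last term of \eqref{Wpm} is $o(\Lambda)$ as $\eta_0\to0$. By \eqref{slow}, the left-hand side in Lemma \ref{Lbasic} is then at least $c\iint\Lambda e^{2\Phi_+}|f|^2$, provided $\eta$ and then $\eta_0$ are small. Since $\Phi_-\le\Phi_+$, the proposition follows.
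\end{proof}

The term in $(\partial_t-i\tau)f$ is removed by summing over the filtered solutions.

\begin{corollary}\label{Ccarl}
In Proposition \ref{Pcarl}, assume also that $\Theta\le0$ and $\e\Theta'\le\eta_0/2$. For every $n$ there is $n'$ such that, for small $\e$, $t_a\ge t_0$ and $t_a+1\le t_b\le T-3$,
\[
E_n(t_b)\le CL\,e^{2\Pi-2\Theta(t_b)}\big(e^{2\Theta(t_a+C)}E_{n'}(t_a)+\M\big).
\]
\end{corollary}
\begin{proof}
Let $\chi(x)$ vanish near $\overline{\omega_0}$, with $1-\chi\in C_c^\infty(\omega)$. Let $\chi_1(t)$ be supported in $(t_a,T-1)$ and equal to one on $[t_a+1,T-2]$, with $|\chi_1'|\le2$. For $j\le J$ and small $\e$, the function $\Theta(t)+(j+1)t/L$ satisfies \eqref{Theta}. On the support of $\chi_1$, the corresponding weights $\Phi_j$ increase with $j$, and
\[
\Theta(t)\le\Phi_j\le\Pi+\Theta(t+h)+C(j+1).
\]
Apply the proposition to $\chi\chi_1\varphi_j$, and put $I_j=\iint e^{2\Phi_j}|\chi\chi_1\varphi_j|^2$. The local energy estimate bounds the commutator $[P_X,\chi]\varphi_j$ in $L^2(\Omega\times(t_0,T))$ by $C\|\varphi_j\|_{L^2(\omega\times(t_0-1,T))}$. Hence, for $j<J$,
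\begin{equation}\label{rec}
\frac{j+1}LI_j\le C_1\e I_{j+1}+\mathcal R_j,
\end{equation}
where
\[
\mathcal R_j=C_2^{j+1}e^{2\Pi}\Big(e^{2\Theta(t_a+C)}\|\varphi_j\|^2_{L^2(\Omega\times(t_a,t_a+1))}+\|\varphi_j\|^2_{L^2(\Omega\times(T-2,T))}+\|\varphi_j\|^2_{L^2(\omega\times(t_0-1,T))}\Big).
\]
We may assume $n\ge2C_1$. With $c_j=(n\e L)^j/j!$, \eqref{rec} gives $c_jI_j\le\frac12c_{j+1}I_{j+1}+Lc_j\mathcal R_j$. Thus
\begin{equation}\label{sum}
\sum_{j\le J}c_jI_j\le2c_JI_J+2L\sum_{j<J}c_j\mathcal R_j .
\end{equation}
By \eqref{top}, $c_JI_J\le Ce^{2\Pi}\M$. The left-hand side of \eqref{sum} is at least $e^{2\Theta(t_b)}(E_n(t_b)-\M)$. Take $n'=C_2n$.
\end{proof}

\subsection{A backward estimate for the controlled system}\label{back}
Here we assume $\lambda>0$ but not \eqref{FC}. Fix $0<\delta<1/8$ and $c_1>0$, and let $T_1\in\ell\mathbb N$ satisfy $T_1=c_1L+O(1)$. We use the filter with
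\begin{equation}\label{filt2}
I=[-\ell/4,\ell/4],\qquad\mu=\e^{1-\delta/2},\qquad J=\lceil\e^{-1+\delta}\rceil .
\end{equation}
For small $\e$, it is supported in $[-\ell/3,\ell/3]$ and equals one on $[-\ell/8,\ell/8]$. We write $O(\e^\infty)$ for a quantity that is $O(\e^j)$ for every $j$.

\begin{proposition}\label{Pback}
Fix $M,\nu_0>0$, and let $T=T_1+(1-4\delta)L$. Let $y$ solve \eqref{sys} with $y(T)=0$ and $\|y_0\|+\|u\|_{L^2(\omega_T)}\le C\e^{-M}$. There is $\rho_1>0$, independent of $\e$, such that uniformly for $\nu\le\nu_0$,
\[
\Big\|\int G(s)e^{i\tau s}y(T_1-s)\,ds\Big\|_{L^2(\{d<\rho_1\})}=O(\e^\infty).
\]
\end{proposition}
\begin{proof}
Extend $y$ and $u$ by zero for $t>T$, and define $\tilde y_j$ from $y$ as in \eqref{filt}. For $t>\ell$, the $\tilde y_j$ are smooth solutions of $P_{-X}\tilde y_j=0$ near $\Gamma$. They vanish for $t\ge T+\ell/3$. By \eqref{energy} and \eqref{Gj}, their squared $L^2_tH^1_x$ norms are at most $\e^{-C}j!(4/\mu)^j$.

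Put $\lambda_1=(1+\delta/2)\lambda$ and $\lambda_2=(1+\delta)\lambda$. Let $m>0$ be smooth with $Xm=2am-2\lambda$ on $\Gamma$. Then $\av{1/m}=1$. For $Z=-X$ and $\kappa=-\lambda_1$ we find $Q(\n)=2(\lambda_1-\lambda)>0$ on $\Gamma$. So, for a large constant $b$, the triple $(m,b,-\lambda_1)$ is a multiplier for $-X$ near $\Gamma$.

Take $k$ from Lemma \ref{Lk} with $g_0=\lambda/m$, and $h$ with $1-Xh=1/m$ and $\partial_\n h=0$ on $\Gamma$. For a small $\rho$ and a large $C_1$, define on $\{k\le2\rho\}\times(T_1-C_1,T+\ell)$
\[
\Xi=\e^{-\delta}e^{2\lambda_2(t+h-T_1)},\qquad\Phi_j=\Xi\Big(1-\frac{k^2}{\rho^2}\Big)+\frac{j+1}L(T+C_1-t-h).
\]
There $c\e^{-\delta}\le\Xi\le C\e^{-1+2\delta}$, and $\Phi_j$ increases with $j$. Put $\Lambda_j=\Xi+(j+1)/L$, so that $\e\Lambda_j\to0$ uniformly for $j\le J$.

The operator $\mathcal D=m(\partial_t-X)$ satisfies $\mathcal D(t+h)=1$ and $\mathcal D\log k=-\lambda$, up to smooth functions vanishing on $\Gamma$. Hence the function $W$ of Lemma \ref{Lbasic}, for the weight $\Phi_j$ and $\Psi=0$, satisfies
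\begin{align*}
mW&=(\mathcal D-2\lambda_1)\mathcal D\Phi_j+O(1+\nu)+O_\rho(\e\Lambda_j^2)\\
&=4\lambda_2(\lambda_2-\lambda_1)\Xi+4\delta\lambda(\lambda_1-\delta\lambda)\,\Xi\frac{k^2}{\rho^2}+2\lambda_1\frac{j+1}L+\big(O(\rho)+o(1)\big)\Lambda_j .
\end{align*}
Fix $\rho$ so small that $W\ge c\Lambda_j$ for small $\e$, and that $\{k\le2\rho\}$ misses $\overline\omega$. Let $\Xi_1\ge c\e^{-\delta}$ be the minimum of $\Xi$ for $t\ge T_1$. Fix $C_1$ so large that $\Xi\le\Xi_1/4$ for $t\le T_1-C_1+1$.

Cut $\tilde y_j$ off in the regions $\rho\le k\le2\rho$ and $T_1-C_1\le t\le T_1-C_1+1$. In both regions $\Phi_j\le\Xi_1/4+C(j+1)$. Let $I_j$ be the squared $L^2$ norm of $e^{\Phi_j}$ times the truncated function. Lemma \ref{Lbasic}, with a small fixed $\eta$, gives \eqref{rec} with
\[
\mathcal R_j=\e^{-C}C^{j}j!\,\mu^{-j}e^{\Xi_1/2}.
\]
Since $\e L/\mu=\e^{\delta/2}L\to0$, we have $\sum_jc_j\mathcal R_j\le\e^{-C}e^{\Xi_1/2}$ and
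\[
c_JI_J\le\e^{-C}(C\e^{\delta/2}L)^J\exp(C\e^{-1+2\delta})\le1 .
\]
By \eqref{sum}, $I_0+I_1\le\e^{-C}e^{\Xi_1/2}$. On $\{k\le\rho/2\}\times(T_1,T_1+1)$ we have $\Phi_j\ge3\Xi_1/4$. So $\tilde y_0$ and $\partial_t\tilde y_0=i\tau\tilde y_0+\tilde y_1$ are $O(\e^\infty)$ in $L^2$ of that set. Taking the trace at $t=T_1$ ends the proof.
\end{proof}

\section{Agmon inequalities for a solution issued from the boundary}\label{s6}

In this section \eqref{FC} is not assumed, and $k$ is given by Lemma \ref{Lk} with $g_0=\lambda$. Let $x_0\in\Gamma$ be the point where $\theta=0$. Let $\varphi\ge0$ be the solution of \eqref{adj} with datum
\[
f_\e=\e^{-1/2}\mathbf 1_{\Omega\cap B(x_0,\sqrt\e)},\qquad\text{and put}\quad\Sigma(t)=(\varphi(t),f_\e)\ge0 .
\]
Note that $\|f_\e\|\le2$.

\begin{lemma}\label{Lag}
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $\gamma>0$, $2\lambda\gamma<1$ and $T\le\gamma\log(1/\e)$, then $\|\varphi\|_{L^2(\omega_T)}=O(\e^\infty)$.
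\item There are $c,C>0$ such that, for small $\e$, $\Sigma(t)\ge e^{-C(1+t)}$ whenever $t\ge0$ and $\operatorname{dist}(t,\ell\mathbb N)\le c\sqrt\e$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $\lambda'>\max(\lambda,0)$ with $2\lambda'\gamma<1$. Take $\rho$ such that $\{k\le\rho\}$ misses $\overline\omega$ and $g\le\lambda'$ there. Let $\bar k$ be a smooth, concave, nondecreasing function of $k$, equal to $k$ for $k\le\rho/2$ and constant for $k\ge\rho$. For $p\ge1$ put
\begin{equation}\label{agw}
\Phi=\frac p2\log\Big(1+\frac{\bar k^2}{p^2\e}\Big).
\end{equation}
Then $X\Phi\le p\lambda'$ and $\e|\nabla\Phi|^2+\e|\Delta\Phi|\le C$, with $C$ independent of $p$. By \eqref{energy},
\[
\|\varphi(t)\|_{L^2(\omega)}\le C_p\,\e^{p/2}e^{(p\lambda'+C)t}.
\]
Since $p$ is arbitrary, (1) follows.

(2) Consider the ball of radius $\sqrt\e/4$ centered at $\mathcal X_tx_0-\frac12\sqrt\e\,\n(\mathcal X_tx_0)$, which lies in $\Omega$. In coordinates that move with this ball and are dilated by $\e^{-1/2}$, \eqref{adj} is the heat equation with uniformly bounded lower order coefficients. Initially $\sqrt\e\,\varphi=1$ on the ball. The comparison principle for $t\le1$, followed by Harnack's inequality \cite{AS} on unit time intervals, gives $\sqrt\e\,\varphi\ge e^{-C(1+t)}$ on the concentric ball of half the radius. At the stated times this ball lies in $B(x_0,\sqrt\e)$.
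\end{proof}

For the rest of the section, $\lambda>0$, and $T_1$ and $G$ are as in Section \ref{back}. We extend $\varphi$ by zero for $t<0$, write $\tau=\zeta/\sqrt\e$, and put
\[
\varphi^\zeta(t)=\int G(s)e^{i\tau s}\varphi(t-s)\,ds,\qquad\mathcal F(\zeta)=\int G(s)e^{i\tau s}\Sigma(T_1-s)\,ds .
\]
The next two propositions exhibit the rates $D_0$ and $D_1$.

\begin{proposition}\label{Psig}
Assume that $\sigma$ does not change sign. For all $\delta'>0$ and $\zeta_0>0$ there is $\zeta_1>\zeta_0$ such that, for every small $\e$, some $\zeta\in[\zeta_0,\zeta_1]$ satisfies
\[
|\mathcal F(\zeta)|\ge\tfrac12\exp\big(-(D_0+\delta')\zeta^2T_1\big).
\]
\end{proposition}
\begin{proof}
Let $\xi_t$ be the diffusion with generator $\mathcal L=\e\Delta+X$, normally reflected at $\Gamma$. Then
\[
\Sigma(t)=\int f_\e(x)\,\mathbb E_xf_\e(\xi_t)\,dx .
\]
In the Dirichlet case the expectation is restricted to paths that have not hit $\Gamma$, which does not affect the upper bounds below. We consider the times $t=T_1-s$ with $|s|\le\ell/3$.

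\step{Step 1. Discarding paths.} Let $\mathfrak t$ be the first time at which $k(\xi_t)=\e^{1/3}$. Since $\lambda>0$, the weight \eqref{agw} satisfies $X\Phi\ge0$ if $\rho$ is small. Thus $\mathcal Le^{-\Phi}\le Ce^{-\Phi}$ and $\partial_\n\Phi=0$. By It\^o's formula and the strong Markov property,
\[
\mathbb P_x(\mathfrak t\le t,\ \xi_t\in\supp f_\e)\le C_p\,\e^{p/6}e^{Ct}
\]
for every $p$. This probability is therefore $O(\e^\infty)$.

Before $\mathfrak t$, lift $\theta(\xi_t)$ to a real process $\theta_t$ with $\theta_0=O(\sqrt\e)$. We have $\partial_\n\theta=0$, and by \eqref{coord},
\begin{equation}\label{Ltheta}
\mathcal L\theta=1+\sigma d+O(\e^{2/3}),\qquad|\nabla\theta|^2=v^{-2}+O(\e^{1/3})\qquad\text{on }\{k\le\e^{1/3}\}.
\end{equation}
So $\theta_t-t$ is $o(1)$ plus a martingale with quadratic variation $O(\e L)$. Hence the event $\{t<\mathfrak t,\ |\theta_t-t|\ge\ell/4\}$ has probability $O(\e^\infty)$.

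Define $\tilde\Sigma$ by restricting the expectation to $\{t<\mathfrak t,\ |\theta_t-t|<\ell/4\}$, and define $\tilde{\mathcal F}$ from $\tilde\Sigma$. Then $\Sigma-\tilde\Sigma=O(\e^\infty)$, and $\mathcal F-\tilde{\mathcal F}=O(\e^\infty)$ on the real axis. The paths counted in $\tilde\Sigma(T_1-s)$ end at $\theta_t=T_1+O(\sqrt\e)$, that is, $\theta_t-t=s+O(\sqrt\e)$.

\step{Step 2. A one-sided Gaussian bound.} Let $H$ be periodic with $H'=D_0-v^{-2}$. Suppose that $|\beta|\le\zeta_1$ and $\beta\sigma\le0$. By \eqref{Ltheta}, the function
\[
U=\exp\Big(\frac{\beta(\theta-t)}{\sqrt\e}+\beta^2H(\theta)-(D_0\beta^2+1)t\Big)
\]
satisfies $\partial_\n U=0$ and $(\partial_t+\mathcal L)U=(\beta\sigma d/\sqrt\e-1+o(1))U\le0$. It defines a supermartingale up to time $\mathfrak t$. Therefore
\[
\tilde\Sigma(T_1-s)\le C_{\zeta_1}\exp\big(-\beta s/\sqrt\e+(D_0\beta^2+1)T_1\big).
\]
Assume that $\sigma\ge0$; otherwise replace $\tilde{\mathcal F}(\zeta)$ by $\overline{\tilde{\mathcal F}(\bar\zeta)}$. The function $\tilde{\mathcal F}$ is entire, so $\mathsf u=T_1^{-1}\log|\tilde{\mathcal F}|$ is subharmonic. Taking $\beta=-\im\zeta$, we get for small $\e$
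\begin{equation}\label{ub}
\mathsf u(\zeta)\le D_0(\im\zeta)^2+2\qquad(|\zeta|\le\zeta_1,\ \im\zeta\ge0).
\end{equation}
At $\zeta=i$ the integrand is nonnegative. So Lemma \ref{Lag}(2) gives $\mathsf u(i)\ge-C$, with $C$ independent of $\zeta_1$.

\step{Step 3. Conclusion.} Suppose that $\mathsf u(\zeta)\le-(D_0+\delta')\zeta^2$ on $[\zeta_0,\zeta_1]$. In the first quadrant put $w=\zeta^2$, and consider the subharmonic function
\[
\mathsf u_1(w)=\mathsf u(\zeta)+(D_0+\delta')\re w-\frac{\delta'}\pi\im\big(w\log(w/\zeta_1^2)\big),\qquad|w|<\zeta_1^2,\ \im w>0 .
\]
The constants below are independent of $\zeta_1$. By \eqref{ub}, $\mathsf u_1\le C$ on the positive real axis, $\mathsf u_1\le2$ on the negative real axis, and $\mathsf u_1\le C\zeta_1^2$ on the arc. The harmonic measure of the arc at points $|w|\le4$ is $O(\zeta_1^{-2})$, so $\mathsf u_1\le C$ at those points. Hence $\mathsf u\le C-c\log\zeta_1$ on a fixed small disc centered at $e^{i\pi/4}$.

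The two-constants theorem in the half-disc $\{|\zeta|<2,\ \im\zeta>0\}$ now gives $\mathsf u(i)\le C-c\log\zeta_1$. This is false for large $\zeta_1$. So $|\tilde{\mathcal F}(\zeta)|>\exp(-(D_0+\delta')\zeta^2T_1)$ for some $\zeta\in[\zeta_0,\zeta_1]$. This lower bound is at least a fixed power of $\e$, so Step 1 gives the claim for $\mathcal F$.
\end{proof}

\begin{proposition}\label{Pobs}
Assume that $\sigma$ does not change sign. There is $C_*$ such that, for all $0<\delta'<1/4$ and $\zeta_1>0$, all small $\e$ and all real $|\zeta|\le\zeta_1$,
\[
\|\varphi^\zeta\|_{L^2(\omega\times(-\infty,T_1))}\le\e^{-C_*}\exp\big(-(1-2\delta')D_1\zeta^2L\big).
\]
\end{proposition}
\begin{proof}
Put $\hbar=\sqrt\e$, $c_0=1+\max|q|$ and $\hat\varphi_\tau=\int_0^\infty e^{-(c_0+i\tau)t}\varphi(t)\,dt$. Then $\|\hat\varphi_\tau\|\le2$ and
\begin{equation}\label{res}
(i\tau+c_0+X+2q-\hbar^2\Delta)\hat\varphi_\tau=f_\e .
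\end{equation}
We claim that, uniformly for bounded $\nu=\e\tau^2$,
\begin{equation}\label{claim}
\|\hat\varphi_\tau\|_{L^2(\omega)}\le C\hbar^{(1-2\delta')p},\qquad p:=D_1\nu/\lambda .
\end{equation}

\step{Step 1. The claim implies the proposition.} The Fourier transform of $e^{-c_0t}\varphi^\zeta$ at $\tau'$ is $\hat\varphi_{\tau'}$ times a scalar factor. By the definition of $G$, this factor is bounded by $C_j(1+|\tau'-\tau|)^{-1}(1+\sqrt\mu\,|\tau'-\tau|)^{-j}$ for every fixed $j$. By \eqref{filt2}, the range $|\tau'-\tau|\ge\e^{-1/2+\delta/8}$ contributes $O(\e^\infty)$. In the remaining range, $\e\tau'^2=\zeta^2+O(\e^{\delta/8})$. Since $\hbar^p=e^{-D_1\nu L}$, Plancherel's theorem gives the result with $C_*=1+c_0c_1/2\lambda$.

\step{Step 2. The weight.} Put $\vartheta=\theta-R(\theta)d$ if $\sigma\ge0$, and $\vartheta=\theta+R(\theta)d$ if $\sigma\le0$. Here $R$ is smooth. By \eqref{coord}, in the coordinates $(k,\vartheta)$,
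\[
X=\big(1+O(k^2)\big)\partial_\vartheta+\big(\lambda k+O(k^2)\big)\partial_k,\qquad|\nabla\vartheta|^2=v^{-2}+R^2+O(k).
\]
Let $H$ be periodic with $H'=v^{-2}+R^2-D_1$, and put
\[
\Phi=p\log\frac k{\hbar^{1-\delta'}}-\frac{2p}{\delta'}\log\Big(1+\frac k{\hbar^{\delta'}}\Big)+\nu H(\vartheta),\qquad w=\chi e^\Phi\hat\varphi_\tau .
\]
Here $\chi$ is a cut-off in $k$ with bounded derivatives in $\log k$. It equals one on $[2\hbar^{1-\delta'},\hbar^{\delta'/2}]$ and is supported in $[\hbar^{1-\delta'},2\hbar^{\delta'/2}]$. On $\supp\chi$ we have $e^\Phi\le C\hbar^{-p}$, $\hbar|\nabla\Phi|\le C\hbar^{\delta'}$, and
\begin{equation}\label{XPhi}
-C\le X\Phi\le\nu|\nabla\vartheta|^2+o(1).
\end{equation}
On $\supp\nabla\chi$ we have $e^\Phi\le C$.

Away from $\supp f_\e$, the function $e^{(c_0+i\tau)t}\hat\varphi_\tau$ solves \eqref{adj}. For $x_1\in\supp\chi$, use the variables $x=\mathcal X_tx_1+\hbar x'$, with $|t|,|x'|\le1$. The equation becomes the heat equation with lower order coefficients bounded in $C^\infty$. Interior regularity, integrated over $x_1$, shows that every $(\hbar\partial)^\beta\hat\varphi_\tau$ is bounded in $L^2(\supp\chi)$.

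\step{Step 3. The norm $\|w\|$ is bounded.} Suppose that $\|w\|\to\infty$ along a sequence with $\e\to0$ and $\nu$ bounded. Every $\|(\hbar\partial)^\beta w\|$ is $O(\hbar^{-p})$. By interpolation,
\begin{equation}\label{interp}
\|(\hbar\partial)^\beta w\|\le C_{\beta,\eta}\,\hbar^{-\eta}\|w\|\qquad\text{for all $\beta$ and all }\eta>0 .
\end{equation}
Let $\mathcal P=i\tau+c_0+X+2q-X\Phi-\hbar^2\Delta$. By \eqref{res}, $\mathcal Pw$ is a sum of two kinds of terms. The cut-off terms are $O(1)$ in $L^2$, together with all their $\hbar\partial$-derivatives. The terms from the conjugation of $\hbar^2\Delta$ have coefficients $O(\hbar^{\delta'})$. So \eqref{interp} gives $\|(\hbar\partial)^\beta\mathcal Pw\|=o(\|w\|)$ for every $\beta$.

On $\supp\chi$, the commutator $[(\hbar\partial_k)^n,\mathcal P]$ equals $n\lambda(\hbar\partial_k)^n$ plus a polynomial in $\hbar\partial$ with coefficients $O(\hbar^{\delta'/2})$. Hence $w_n=(\hbar\partial_k)^nw$ satisfies $\|(\mathcal P+n\lambda)w_n\|=o(\|w\|)$. For a large fixed $n$ we have $\re((\mathcal P+n\lambda)w_n,w_n)\ge\|w_n\|^2$, so $\|w_n\|=o(\|w\|)$. Interpolation in $k$ gives $\|\hbar\partial_kw\|=o(\|w\|)$.

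Next, $\|\hbar\mathcal Pw\|=o(\|w\|)$ and \eqref{interp} give $\|\hbar\partial_\vartheta w+i\hbar\tau w\|=o(\|w\|)$. Therefore
\[
\hbar^2\|\nabla w\|^2=\nu\int_\Omega|\nabla\vartheta|^2|w|^2+o(\|w\|^2).
\]
With \eqref{XPhi} and $c_0+q\ge1$, this yields $\re(\mathcal Pw,w)\ge(1-o(1))\|w\|^2$. This contradicts $\|\mathcal Pw\|=o(\|w\|)$.

\step{Step 4. Proof of the claim.} By Step 3, the $L^2$ norm of $\hat\varphi_\tau$ on $\{\hbar^{\delta'}\le k\le2\hbar^{\delta'}\}$ is $O(\hbar^{(1-2\delta')p})$. Let $\chi_1$ be a cut-off that increases from zero to one across this layer, with $|X\chi_1|+\e|\nabla\chi_1|^2\le C$. Take the real part of the scalar product of \eqref{res} with $\chi_1^2\hat\varphi_\tau$. This gives
\[
\|\chi_1\hat\varphi_\tau\|^2\le\int_\Omega\big(\chi_1|X\chi_1|+\e|\nabla\chi_1|^2\big)|\hat\varphi_\tau|^2,
\]
and \eqref{claim} follows.
\end{proof}

\section{Proof of the main results}\label{s7}

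\subsection{Proof of Theorem \ref{m1}}
By monotonicity we may take $T=2\lambda\gamma L$, where $2\lambda\gamma>1+D_1/D_0$. We use the setting of Section \ref{setting}. For a small $\delta$ put
\[
t_1=\delta L+\frac{\lambda L}{\lambda-2\delta},\qquad t_2=t_1+2\delta L,\qquad t_3=t_2+2\delta L+\Big(\frac{D_1}{D_0}+C_4\delta\Big)L .
\]
Since $D_1\ge D_0$, we can choose $C_4$, depending only on $\lambda$, $D_0$ and $D_1$, such that for all small $\delta$ and all $\nu\ge0$,
\begin{equation}\label{C4}
(1-\delta)\Big(D_0\nu+\frac\lambda2\Big)\Big(\frac{D_1}{D_0}+C_4\delta\Big)\ge D_1\nu+\frac\lambda2+5\delta(1+\nu).
\end{equation}
Fix $\delta<\lambda/6$ so small that $T-t_3\ge cL$ for some $c>0$. In Steps 1 and 2 we assume $\e(1+\nu)\le\eta_1$, where $\eta_1>0$ is a sufficiently small constant.

\step{Step 1. Removing the factor $e^{C_0/\e}$.} Apply Corollary \ref{Ccarl} with the first pair of Proposition \ref{Padm}, with $t_a=t_0$ and $t_b=t_1$, and with
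\[
\Theta=\Theta_{A,\,2(\lambda-2\delta),\,\delta L},\qquad A=\frac{\eta_0}{2\e}.
\]
Since $t_0=o(L)$, \eqref{logi} gives $\Theta(t_0+C)\le-C_0/\e$. It also gives $\Theta(t_1)\ge-CA\e\ge-C$. By \eqref{top}, there is $C_3$ such that for every $n$ and small $\e$,
\[
E_n(t_1)\le e^{C_3(1+\nu)L}\M .
\]

\step{Step 2. Improving the exponent.} Apply the corollary with the second pair, with $t_a=t_1$ and $t_b=t_2$, and with
\[
\Theta=\Theta_{A,\,\kappa,\,t_1+\delta L},\qquad A=\frac{C_3(1+\nu)}\delta .
\]
This is allowed when $\eta_1$ is small. Now $2\Theta(t_1+C)\le-C_3(1+\nu)L$ and $\Theta(t_2)\ge-(1+\nu)$. So for every $n$ and small $\e$,
\[
E_n(t_2)\le\exp\Big(2\big(D_1\nu+\tfrac\lambda2+5\delta(1+\nu)\big)L\Big)\M .
\]

\step{Step 3. Dissipation.} If $\e(1+\nu)\le\eta_1$, apply Proposition \ref{Pdiss} with $\bar\nu=\nu$, $t_a=t_2$ and $t_b=t_3$. Step 2 and \eqref{C4} give
\begin{equation}\label{fin}
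\|\varphi_0(t_3)\|^2\le C\M .
\end{equation}
Otherwise apply it with $\bar\nu=\eta_1/2\e$, $t_a=t_0$ and $t_b=t_3$. The gain $e^{-cL/\e}$ outweighs the factor $e^{2C_0/\e}$ in \eqref{top}, so \eqref{fin} holds again. Thus \eqref{fin} holds for every $\tau\in\R$.

\step{Step 4. Return to $\varphi$.} Integrate \eqref{fin} in $\tau$. By Plancherel's theorem and \eqref{intM},
\[
\int G(s)^2\|\varphi(t_3-s)\|^2ds\le CL\big(\|\varphi\|^2_{L^2(\omega_T)}+\mathcal N^2\big).
\]
Since $\int G=1$, we have $\int G^2\ge1/s_0$. So some $t_4\in[t_3-s_0,t_3]$ satisfies $\|\varphi(t_4)\|^2\le CL^2(\|\varphi\|^2_{L^2(\omega_T)}+\mathcal N^2)$. Apply Lemma \ref{Ldiss} between $t_4$ and the times in $[T-t_0,T]$. For some $c'>0$ we obtain
\[
\mathcal N^2\le C\e^{c'}L^2\big(\|\varphi\|^2_{L^2(\omega_T)}+\mathcal N^2\big)+C\|\varphi\|^2_{L^2(\omega_T)} .
\]
For small $\e$ this gives $\|\varphi(T)\|\le\mathcal N\le C\|\varphi\|_{L^2(\omega_T)}$. \qed

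\subsection{Proof of Theorem \ref{m2}}
We use the solution $\varphi$ of Section \ref{s6}.

\step{Case (a).} Take $T\in\ell\mathbb N$ with $0\le T-\gamma\log(1/\e)<\ell$. Lemma \ref{Lag} gives $\|\varphi(T)\|\ge\Sigma(T)/2\ge\e^C$ and $\|\varphi\|_{L^2(\omega_T)}=O(\e^\infty)$. The claim follows from the monotonicity of $\K$.

\step{A common inequality for (b) and (c).} Put $c_2=1$ in case (b) and $c_2=D_1/D_0$ in case (c). Choose $0<\delta<1/8$ with $2\lambda\gamma\le1+c_2-6\delta$, and take $c_1=c_2-\delta$ in Section \ref{back}. Then $T=T_1+(1-4\delta)L$ exceeds $\gamma\log(1/\e)$ for small $\e$.

If the theorem fails, then $\K(\e,T)\le\e^{-M}$ for some $M$ along a sequence $\e\to0$. So a control with $\|u\|_{L^2(\omega_T)}\le2\e^{-M}$ drives $y_0=f_\e$ to zero at time $T$. By duality,
\[
(y(t),f_\e)=\Sigma(t)+\int_0^t\!\int_\omega u(x,t')\,\varphi(x,t-t')\,dx\,dt' .
\]
Put $t=T_1-s$ and integrate against $G(s)e^{i\tau s}$. Proposition \ref{Pback} gives, uniformly for bounded real $\zeta$,
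\begin{equation}\label{dual}
|\mathcal F(\zeta)|\le2\e^{-M}\|\varphi^\zeta\|_{L^2(\omega\times(-\infty,T_1))}+O(\e^\infty).
\end{equation}

\step{Case (b).} Here $T_1=(1-\delta)L+O(1)$. By Lemma \ref{Lag}(1), the right-hand side of \eqref{dual} is $O(\e^\infty)$. By Lemma \ref{Lag}(2), $\mathcal F(0)\ge\e^C$. This is a contradiction.

\step{Case (c).} Since $c_1D_0<D_1$, we can choose a small $\delta'$ such that
\[
c_3:=(1-2\delta')D_1-c_1(D_0+\delta')>0 .
\]
Choose $\zeta_0$ with $c_3\zeta_0^2>2\lambda(M+C_*)$, and take $\zeta\in[\zeta_0,\zeta_1]$ from Proposition \ref{Psig}. Insert Propositions \ref{Psig} and \ref{Pobs} in \eqref{dual}. Divide by $\exp(-(D_0+\delta')\zeta^2T_1)$, which is bounded below by a fixed power of $\e$. We obtain
\[
\tfrac12\le C\e^{-M-C_*+c_3\zeta_0^2/2\lambda}+O(\e^\infty).
\]
The right-hand side tends to zero, a contradiction. \qed

\section{Open problems}\label{s8}
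\begin{itemize}
\item Determine the minimal time when $\sigma$ changes sign. The constant $\gamma_*$ involves $|\sigma|$ because Proposition \ref{Pcarl} needs pointwise positivity, and we do not know whether it is then optimal.
\item Treat tangential fields that vanish at some points of $\Gamma$, fields that depend on time, and dimensions larger than two. Our proof uses the fact that the time frequency determines the whole tangential frequency at the boundary.
\item Find the time scale when $\lambda=0$ and \eqref{FC} holds. Theorem \ref{m2}(a) shows only that it is longer than any multiple of $\log(1/\e)$.
\end{itemize}

\end{document}
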